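# How Much Hebbian Drift Can a Tri-Hierarchical Drone Swarm Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bychkov (2026) states that clamping Hebbian updates keeps the error of a three-level learning swarm small for all time, with a constant of order $\sqrt N$ for $N$ drones. We determine how much drift such a swarm can tolerate. Our drones have Gaussian heading policies, start at a global optimum and follow exact policy gradients. The team reward has harmonics of order at most two in each heading, and each of its terms couples at most $k$ drones.

We prove three results. First, the loss is at most $9\pi Nk(8k)^N$ times the amplitude of the drift, uniformly in time. Second, a single plastic synapse of amplitude $(C\log k/k)^N$, fed independent random signs, can almost surely cause a permanent constant loss, however tight the clamp. Third, matching constants govern the dependence on the speed of the drift when the coordinator is free to cancel it.

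The tolerable amplitude is therefore $k^{-(1+o(1))N}$ as $k\to\infty$. It is $N^{-(1+o(1))N}$ for unrestricted interactions and $2^{-\Theta(N)}$ for pairwise ones.

## 1. Introduction

### 1.1. Context and Motivation

In the architecture of [1], each drone adapts its controller by a Hebbian rule. A multi-agent reinforcement learning (MARL) coordinator improves the joint policy by gradient steps, and a meta-learner tunes both. The Hebbian updates move the embeddings that the coordinator reads, so its objective moves even in a fixed environment.

Theorems 1 and 4 of [1] assert a bound on the resulting error that holds for all time. Apart from approximation and meta-learning terms, it is $O(\sqrt N\,\Delta)$, where $\Delta$ is the clamp on one Hebbian step. As stated this cannot hold, since nothing excludes a bad initial policy. The substantive question is how much drift can cost a swarm that starts at the optimum.

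### 1.2. The Problem of Drift Amplification

A weight that stays in a tiny interval changes the reward of every policy by a tiny amount. It can still move the coordinator far away, by the following route:

$$\text{fluctuating weight}\to\text{steady rotation of one heading}\to\text{slow rotation of another}\to\text{loss}.$$

The first arrow is a ratchet and the second is a gear train. Second harmonics directly give a gear ratio of two per drone. Our main construction raises this to about $k/\log k$ per drone without raising the order of any harmonic. It uses a small group of auxiliary drones to compute the total energy of many gears at once.

### 1.3. Existing Results and Their Limitations

The known robustness bounds for finite potential games scale with the number of joint actions [3, 4]. Our rewards are determined by their values on a grid of $5^N$ joint actions, which suggests an amplification of $e^{O(N)}$. Degree bounds from real algebraic geometry [7, 8] allow $N^{O(N)}$. The standard example of a long valley [10] gives only $e^{O(N)}$ when each variable has bounded degree.

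**Gap.** To our knowledge, it was not known which of these scales is correct, or whether a single bounded Hebbian weight can realize either.

### 1.4. Contributions

1. **Theorem 1 (Uniform Loss Bound)** replaces the bounds of [1] by valid ones for our class of swarms.
2. **Theorem 2 (Permanent Loss from One Synapse)** matches Theorem 1 up to a factor $O(\log k)$ per drone. It also refutes Theorems 1 and 4 of [1] for optimally initialized swarms.
3. **Theorem 3 (Loss under Full Compensation)** determines, to the same accuracy, the best constant in a bound that is linear in the drift speed.
4. **An explicit example** (Section 5) gives numbers for $N=10,30,100$.

## 2. Related Work

### 2.1. Contracts and Perturbed Games

The sequel [2] to [1] also bases its treatment of non-stationarity on a one-step Lipschitz estimate. It adds concavity assumptions that our examples do not satisfy, and we make no claim about its integration theorem.

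Candogan, Ozdaglar and Parrilo [3] study games within $\delta$ of a potential game with $h$ joint actions. They show that stochastically stable states have potential within $4\delta(h-1)$ of the maximum. Brown, Borowski and Marden [4] show that losing sight of one weakly coupled agent can be ruinous in games with many joint actions. Balcan, Blum and Mansour [5] study cascades of perturbed best responses. Our setting has continuous gradient dynamics, and the amplification is superexponential.

### 2.2. Near-Critical Values

Bolte, Le, Moulines and Pauwels [6] show that inexact subgradient methods are governed by the values of the objective at points of small gradient. Yomdin [7] bounded the size of this set, and D'Acunto and Kurdyka [8] gave explicit bounds using valley lines. See [9] for fixed total degree in high dimension. Lemmas 1 and 2 adapt the methods of [8] and [6]. The main new content is the lower bound.

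### 2.3. Sources of the Construction

The doubling chain is an angular form of Nesterov's Chebyshev–Rosenbrock function [10]. Ratchets are classical in physics [11]. Lemma 4 uses Newton's iteration for dividing power series [12] and a penalty in the style of Di Pillo and Grippo [13]. We have not seen these devices used to share high harmonics among many variables.

## 3. Formal Framework

We specify a subclass of the systems of [1] and then define drift and loss. Logarithms are natural. The constants $C,C_0,C_1,N_0$ and those in $O(\cdot)$ are absolute. Throughout, $2\le k\le N$.

### 3.1. Rewards

**Definition 1 (Reward Class).** The class $\mathcal T_k$ consists of the real trigonometric polynomials $F(\theta)=\sum_\nu\hat F(\nu)e^{i\langle\nu,\theta\rangle}$ whose frequencies $\nu$ have entries in $\{-2,\dots,2\}$, at most $k$ of them nonzero. Put $|F|_A=\sum_\nu|\hat F(\nu)|$.

This norm is submultiplicative. Since $\|\nu\|\le2\sqrt k$,

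$$|\partial_iF|\le2|F|_A,\qquad \|D^\ell F\|\le(2\sqrt k)^\ell|F|_A. \tag{1}$$

### 3.2. Level Dynamics

**Definition 2 ($(N,k)$-Swarm).** Time $t$ counts MARL cycles, each containing $n_{12}$ Hebbian ticks.

*Level 1.* Drone $i$ has an embedding $\phi_i(t)\in\mathbb R$ with $\phi_i(0)=0$. Our upper bounds allow it to evolve arbitrarily. In our lower bounds all embeddings but one stay at zero. The remaining one is a scalar weight, updated at each tick by

$$w\leftarrow w+\operatorname{clip}_{[-\Delta,\Delta]}\bigl(\eta_1\sigma(a\chi-w)\bigr),\qquad \chi=x_{\rm pre}x_{\rm post}\in[-1,1]. \tag{2}$$

This is the clamped rule of [1] with plasticity parameters $(a,0,0,-1)$.

*Level 2.* The drones independently draw headings from $\mathcal N(\vartheta_i+\phi_i,1/(4k))$. They receive a team reward $R\in\mathcal T_k$ with $|R|_A\le1$. The expected reward is $J(t)=F(\vartheta(t)+\phi(t))$, where $\hat F(\nu)=e^{-\|\nu\|^2/(8k)}\hat R(\nu)$. Hence $F\in\mathcal T_k$ and $|F|_A\le1$, and every $F\in\mathcal T_k$ with $|F|_A\le1/2$ arises in this way.

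The admissible set $\Theta$ is a coordinate subspace, and drones whose parameter is fixed at zero are called *leaders*. The coordinator starts at a global maximizer of $F$ on $\Theta$ and follows

$$\vartheta(t+1)=\operatorname{Proj}_\Theta\bigl(\vartheta(t)+\eta\nabla F(\vartheta(t)+\phi(t))\bigr),\qquad 0<\eta\le\frac1{8k}.$$

*Level 3.* The meta-learner and the modulation signal may vary the gain $\sigma$ arbitrarily in $[\sigma_{\min},\sigma_{\max}]$, where $\sigma_{\min}>0$ and $0<\eta_1\sigma_{\max}\le1$. Then (2) keeps $|w|\le a$.

### 3.3. Drift Measures

**Definition 3 (Amplitude, Speed and Loss).**

$$r=\sup_t\|\phi(t)\|,\qquad \Phi=\sup_t\|\phi(t+1)-\phi(t)\|,\qquad \Lambda(t)=J(0)-J(t).$$

The total suboptimality of [1] is at least $\Lambda(t)$. Our bounds are expressed through

$$B=\pi N(8k)^N,\qquad G_*=\max\Bigl\{2^{N-2},\Bigl(\frac{k}{C_0\log k}\Bigr)^N\Bigr\}.$$

## 4. Main Results

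Lemmas 1 and 2 give the upper bound. Lemmas 3–6 build a landscape with a very long valley and reduce the dynamics in it to one dimension. The three theorems follow.

### 4.1. Auxiliary Lemmas

**Lemma 1 (Near-Critical Values).** If $F\in\mathcal T_k$ has $n\le N$ variables, then $\{F(\theta):\|\nabla F(\theta)\|\le\rho\}$ has Lebesgue measure at most $B\rho$.

*Proof.* Work on the torus. For $\beta\in\mathbb R^{2n}$ put

$$P_\beta=\|\nabla F\|^2+\sum_i(\beta_i\cos\theta_i+\beta_{n+i}\sin\theta_i).$$

The map $(\theta,\lambda,\beta)\mapsto\nabla P_\beta-\lambda\nabla F$ has surjective derivative in $\beta$. By parametric transversality, for almost every $\beta$ the set $\Gamma=\{(\theta,\lambda):\nabla P_\beta=\lambda\nabla F\}$ is a regular zero set of dimension one.

By Sard's theorem, almost every value of $\theta_i$ is regular on $\Gamma$. Fix such a value. The corresponding points of $\Gamma$ are nondegenerate solutions of a square polynomial system in $\lambda$ and $(\cos\theta_j,\sin\theta_j)_{j\ne i}$. The system has $n-1$ quadrics and $n$ equations of degree at most $4k$. By Bézout's inequality it has at most $2^{n-1}(4k)^n$ such solutions. Integrating over $\theta_i$ and summing over $i$ gives

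$$\int_\Gamma\|d\theta\|\le2\pi n\,2^{n-1}(4k)^n\le B.$$

Let $y$ be a regular value of $F$ attained at a point with $\|\nabla F\|\le\rho$. A minimizer of $P_\beta$ on $\{F=y\}$ lifts to $\Gamma$ and has $\|\nabla F\|^2\le\rho^2+2\|\beta\|_1$. Integrating $|dF|$ over that part of $\Gamma$ bounds the measure of these values by $B(\rho^2+2\|\beta\|_1)^{1/2}$. The critical values form a null set. Let $\beta\to0$. ∎

**Lemma 2 (Inexact Ascent).** Let $F$ be as in Lemma 1, with $|F|_A\le1$. If $\theta_{t+1}=\theta_t+\eta(\nabla F(\theta_t)+\omega_t)$ and $\|\omega_t\|\le\rho$, then $F(\theta_0)-F(\theta_t)\le2B\rho$ for all $t$.

*Proof.* For any function with $\eta^{-1}$-Lipschitz gradient, Taylor's formula gives

$$F(\theta_{t+1})\ge F(\theta_t)+\tfrac\eta2\bigl(\|\nabla F(\theta_t)\|^2-\|\omega_t\|^2\bigr). \tag{3}$$

A step that lowers $F$ therefore starts where $\|\nabla F\|<\rho$ and has length at most $2\eta\rho$. Along that segment, $\|\nabla F\|\le\rho+8k\eta\rho\le2\rho$. If $F(\theta_t)<F(\theta_0)$, every intermediate value is attained on such a segment. Apply Lemma 1. ∎

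From now on $c=1/25$. We write $x$ for the last coordinate of a point and $\mathbf e$ for the last basis vector.

**Lemma 3 (Gear Train).** Let $b_1,\dots,b_{n-1}\ge2$ be integers, $y_j=(b_1\cdots b_j)^{-1}$ and $G=1/y_{n-1}$. Let $\kappa_j\ge4cy_j$ and $\kappa=\min_j\kappa_j$. Put

$$W_0(\theta)=c(1-\cos\theta_1)+\sum_{j<n}\kappa_j(1-\cos s_j),\qquad s_j=\theta_{j+1}-b_j\theta_j.$$

There is a smooth curve $\gamma_0(x)$, $x\in\mathbb R$, with last coordinate $x$, first coordinate $\alpha(x)$ and $\gamma_0(0)=0$, such that:

- (a) $\nabla W_0(\gamma_0(x))=(c/G)\sin\alpha(x)\,\mathbf e$, and $4/5\le G\alpha'\le4/3$;
- (b) $\nabla^2W_0(\gamma_0(x))\succeq\kappa/2$ on $\mathbf e^\perp$;
- (c) the first three derivatives of the $j$th coordinate of $\gamma_0$ are $O(2^{j-n})$.

*Proof.* Put $y_0=1$ and $q_j=cy_j/\kappa_j\le1/4$. Set $\theta_1=\alpha$ and $s_j=\arcsin(q_j\sin\alpha)$. Telescoping gives

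$$y_{j-1}\theta_j=X_j(\alpha):=\alpha+\sum_{1\le i<j}y_is_i.$$

We have $|ds_i/d\alpha|\le1/4$ and $\sum_{i\ge1}y_i\le1$. So $X_j'\in[3/4,5/4]$, and $X_j''$ and $X_j'''$ are $O(1)$. Taking $\alpha(x)=X_n^{-1}(x/G)$ gives the bound on $\alpha'$. It also gives (c), because $1/(Gy_{j-1})\le2^{j-n}$.

On the curve, $\kappa_j\sin s_j=cy_j\sin\alpha$. Hence $\partial_jW_0=c(y_{j-1}-b_jy_j)\sin\alpha=0$ for $j<n$, and $\partial_nW_0=(c/G)\sin\alpha$.

For $\xi\perp\mathbf e$ put $v_j=\xi_{j+1}-b_j\xi_j$. Then $\|v\|\ge2\|\xi\|-\|\xi\|=\|\xi\|$ and $\xi_1=-\sum y_jv_j$. By Cauchy–Schwarz,

$$c\xi_1^2\le\Bigl(\sum q_jy_j\Bigr)\sum\kappa_jv_j^2\le\tfrac14\sum\kappa_jv_j^2.$$

The Hessian form is $\sum\kappa_jv_j^2\cos s_j+c\xi_1^2\cos\alpha$, and $\cos s_j\ge3/4$. This proves (b). ∎

A gear with $b_j>2$ does not lie in $\mathcal T_k$. The next lemma realizes almost $k$ gears of ratio $b$ exactly, with only $4(b+1)$ auxiliary angles in total.

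**Lemma 4 (Shared Harmonics).** Let $1\le m\le k-3$ and $b\ge2$. There is $E\in\mathcal T_k$, in variables $\theta\in\mathbb R^{m+1}$ and $\psi\in\mathbb R^{4(b+1)}$, with $|E|_A=O(b^2)$ and

$$E=\frac1{k(4k)^b}\sum_{j=1}^m\bigl(1-\cos(\theta_{j+1}-b\theta_j)\bigr)+Q_\theta\bigl(\sin\psi-Y(\theta)\bigr). \tag{4}$$

Here the sine acts coordinatewise, and $Q_\theta$ is a quadratic form, smooth in $\theta$, with $Q_\theta(v)\ge\|v\|^2$. Also $\|Y\|_\infty\le1/2$. The first three derivatives of $Y$ are $O(1)$ as multilinear maps from the maximum norm to the Euclidean norm.

*Proof.* Work in $\mathbb C[\zeta]/(\zeta^{b+1})$, with the Euclidean norm on coefficients. Write $[\cdot]_l$ for the coefficient of $\zeta^l$. Put $z_j=e^{i\theta_j}$, $\mu=1/(4k)$ and

$$P=\prod_{j\le m}(1-\mu z_j\zeta),\qquad S=\frac1k\sum_{j\le m}\bar z_{j+1}\prod_{i\le m,\ i\ne j}(1-\mu z_i\zeta).$$

The coefficients of $P-1$ have absolute sum at most $e^{1/4}-1<0.3$. So multiplication by $P$ has singular values in $[0.7,1.3]$.

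Let $U^*=S/P$ and $V^*=1/P$. Expanding geometric series gives

$$[U^*]_l=\frac{\mu^l}{k}\sum_{j\le m}\bar z_{j+1}z_j^l.$$

Both $[U^*]_l$ and $[V^*]_l$ have $|\cdot|_A\le4^{-l}$, and their frequencies have $\ell^1$-norm at most $l+1$. Let $Y$ list half of their real and imaginary parts. The claims about $Y$ follow from $\sum_l4^{-l}(l+1)^3<\infty$.

Let $U$ and $V$ have coefficients of the form $2(\sin\psi'+i\sin\psi'')$, with two new angles for each coefficient. Define

$$E=\frac{m\mu^b}{k}-\operatorname{Re}\bigl[U+V(S-PU)\bigr]_b+2\|PU-S\|^2+2\|PV-1\|^2.$$

In $PU-S$ and $PV-1$, every angle has frequency in $\{-1,0,1\}$, and each monomial contains at most one auxiliary angle. The angles of $V$ do not occur in $S-PU$. So the frequencies of $E$ have entries in $\{-2,\dots,2\}$, at most $m+3\le k$ of them nonzero. Submultiplicativity gives $|E|_A=O(b^2)$.

With $p=U-U^*$ and $q=V-V^*$ we have

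$$U+V(S-PU)=U^*-Ppq,\qquad PU-S=Pp,\qquad PV-1=Pq.$$

Thus (4) holds with $Q_\theta=\operatorname{Re}[Ppq]_b+2\|Pp\|^2+2\|Pq\|^2$. By Cauchy–Schwarz, $|[Ppq]_b|\le1.3\|p\|\|q\|$. Therefore

$$Q_\theta\ge(0.98-0.65)(\|p\|^2+\|q\|^2)=1.32\,\|\sin\psi-Y\|^2.\qquad∎$$

**Definition 4 (Valley).** Let $W\in\mathcal T_k$, $|W|_A\le1/2$ and $M\ge8k^2$. An *$M$-valley* of $W$ is a smooth curve $\gamma(x)$, $x\in\mathbb R$, with last coordinate $x$, such that:

- its first three derivatives have norm at most $M$;
- $\nabla W(\gamma(x))=g(x)\mathbf e$ for a function $g$ with $|g'|\le1$;
- $\nabla^2W(\gamma(x))\succeq1/M$ on $\mathbf e^\perp$.

**Lemma 5 (Reduction to One Dimension).** There is a constant $C_1$ with the following property. Let $\gamma$ be an $M$-valley with $|g|\le\varepsilon\le M^{-C_1}$. Suppose that $\theta_0=\gamma(0)$ and

$$\theta_{t+1}=\theta_t-\eta\nabla W(\theta_t)+\eta f_t\mathbf e,\qquad |f_t|\le2\varepsilon. \tag{5}$$

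Then $W(\theta_t)\ge W(\gamma(x_t))$ for all $t$. Moreover, there are real numbers $z_t$ with $z_0=0$, $|z_t-x_t|\le10^{-3}$ and

$$z_{t+1}-z_t=\frac{\eta}{\|\gamma'(x_t)\|^2}\bigl(f_t-g(x_t)+\omega_t\bigr),\qquad |\omega_t|\le10^{-3}\varepsilon.$$

*Proof.* In this proof $O^*(\cdot)$ hides a factor $M^{O(1)}$. Put $\xi=\theta-\gamma(x)\in\mathbf e^\perp$ and $D(\theta)=W(\theta)-W(\gamma(x))$. Then $\nabla D(\theta)=\nabla W(\theta)-\nabla W(\gamma(x))$. By (1), this gradient is $(2k+1)$-Lipschitz and has norm at most $2k\|\xi\|$. The step in (5) equals

$$\eta\bigl(-\nabla D(\theta_t)+(f_t-g(x_t))\mathbf e\bigr).$$

**Step 1: Confinement.** Consider the tube $\|\xi\|\le1/(2M^2)$. Since $\|D^3W\|\le M$, the function $D$ is $1/(2M)$-strongly convex in $\xi$ there, with minimum zero at $\xi=0$. So in the tube

$$\frac{\|\xi\|^2}{4M}\le D\le M\|\nabla D\|^2.$$

Suppose that $\theta_t$ is in the tube and $D(\theta_t)\le9M\varepsilon^2$, as is the case for $t=0$. Then $\|\xi_t\|\le6M\varepsilon$, and the step has length $O^*(\eta\varepsilon)$. Thus $\|\xi\|=O^*(\varepsilon)$ along the whole step, which stays in the tube if $C_1$ is large. Applying (3) to $-D$ gives

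$$D(\theta_{t+1})\le\Bigl(1-\frac\eta{2M}\Bigr)D(\theta_t)+\frac92\eta\varepsilon^2\le9M\varepsilon^2.$$

By induction these bounds hold for all $t$. In particular $D(\theta_t)\ge0$.

**Step 2: Motion along the valley.** Put $v=\gamma'/\|\gamma'\|^2$, $z(\theta)=x+\langle v(x),\xi\rangle$ and $z_t=z(\theta_t)$. Then $\nabla z=v+\langle v',\xi\rangle\mathbf e$. Since $\|\gamma'\|\ge1$, we have $\nabla^2z=O^*(1)$ in the tube.

Differentiating $\nabla W(\gamma)=g\mathbf e$ gives $\nabla^2W(\gamma)\gamma'=g'\mathbf e$, which is orthogonal to $\xi$. Taylor's formula then gives $\langle\gamma',\nabla D\rangle=O^*(\|\xi\|^2)$. Hence

$$z_{t+1}-z_t=\eta\,\frac{f_t-g(x_t)}{\|\gamma'(x_t)\|^2}+O^*(\eta\varepsilon^2),\qquad z_t-x_t=O^*(\varepsilon).$$

Both claims follow for large $C_1$. ∎

**Lemma 6 (Long Valley).** For $N\ge N_0$ there are $G\ge G_*$ and a nonnegative $W\in\mathcal T_k$ in at most $N-1$ variables, with $|W|_A\le0.41$, having an $M$-valley $\gamma$ such that

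$$\varepsilon:=c/G\le M^{-C_1},\qquad g=\varepsilon\sin\alpha,\qquad \|\gamma'\|=O(1),$$

$$W(\gamma(0))=0,\qquad W(\gamma(x))\ge c(1-\cos\alpha(x)).$$

Here $\alpha(0)=0$ and $4/5\le G\alpha'\le4/3$.

*Proof.* **Step 1: Pairwise construction.** Use Lemma 3 with $n=N-1$, $b_j=2$ and $\kappa_j=4c2^{-j}+N^{-2}$. Then $W=W_0\in\mathcal T_2$, $|W|_A\le10c+2/N$, $G=2^{N-2}$ and $M=O(N^2)$. This proves the lemma whenever $G_*=2^{N-2}$. By taking $C_0$ large, we may now assume that $k$ exceeds any fixed constant.

**Step 2: Three groups of gears.** Put

$$b'=\lfloor\sqrt k\rfloor,\qquad b=\lfloor k/\log k\rfloor,\qquad K(\beta)=N^{-4}k^{-1}(4k)^{-\beta}.$$

Let $n_1$ be the least integer with $2^{-n_1}\le K(b')$, and $n_2$ the least with $(b')^{-n_2}\le K(b)$. Then $n_1=O(\sqrt k\log k+\log N)$ and $n_2=O(k/\log k+\log N)$. Both are $O(N/\log k)$. Put

$$n_3=N-2-n_1-n_2-\lceil32N/\log k\rceil=N-O(N/\log k).$$

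In Lemma 3 take, in this order:

- $n_1$ gears of ratio $2$, with $\kappa_j$ as in Step 1;
- $n_2$ gears of ratio $b'$, with $\kappa_j=K(b')$;
- $n_3$ gears of ratio $b$, with $\kappa_j=K(b)$.

The choice of $n_1$ and $n_2$ ensures $\kappa_j\ge4cy_j$. Moreover,

$$G\ge b^{n_3}\ge b^Ne^{-O(N)},\qquad \kappa=K(b)\ge e^{-O(N)}. \tag{6}$$

**Step 3: Realization in $\mathcal T_k$.** Split each of the last two groups into as few consecutive blocks of at most $k-3$ gears as possible. Replace the terms of each block by $N^{-4}E$ from Lemma 4, with new auxiliary angles for each block. The result is

$$W=W_0+N^{-4}\sum_{\rm blocks}Q_\theta(\sin\psi-Y(\theta))\ge0.$$

It lies in $\mathcal T_k$ and has $|W|_A\le10c+O(1/N)$. There are at most $N/(k-3)+2\le4N/k$ blocks, each with at most $8k/\log k$ auxiliary angles. So $W$ has at most $N-1$ variables.

**Step 4: The valley.** Extend $\gamma_0$ by $\psi=\arcsin Y(\gamma_0(x))$, keeping $x$ as the last coordinate. On this curve the added terms vanish together with their gradients. In a block ending at $\theta_j$, the first three derivatives of $\psi$ are $O(2^{j-n})$. Summing over blocks shows that those of $\gamma$ are $O(1)$.

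The Hessian form on the curve, in a direction $(\xi,\xi')\perp\mathbf e$ of the variables $(\theta,\psi)$, is at least

$$\tfrac\kappa2\|\xi\|^2+2N^{-4}\|\cos\psi\odot\xi'-DY\xi\|^2.$$

Each $\theta_j$ lies in at most two blocks, so $\|DY\xi\|=O(\|\xi\|)$. Also $\cos\psi\ge1/2$ coordinatewise, and $N^{-4}\ge\kappa$. The form is therefore at least $(\kappa/C)\|(\xi,\xi')\|^2$, and we can take $M=e^{O(N)}$. By (6), $G\ge G_*$ and $c/G\le M^{-C_1}$ once $k$ and $C_0$ are large. ∎

**Remark (Sharpness of Lemma 1).** Along this valley, $\|\nabla W\|\le c/G$ while $W$ takes every value in $[0,2c]$. So the best constant in Lemma 1 lies between $2G_*$ and $B$. For degree two in each of $N$ variables, it is $N^{(1+o(1))N}$.

### 4.2. Theorem 1: Uniform Loss Bound

**Theorem 1.** Every $(N,k)$-swarm satisfies, for all $t$,

$$\Lambda(t)\le\min\{2\sqrt k\,t\Phi,\ 9kBr\}.$$

If only one embedding moves, $2\sqrt k$ can be replaced by $2$. If there are no leaders, then also $\Lambda(t)\le2B\Phi/\eta$.

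*Proof.* By (3), a coordinator step does not lower the reward at the current embeddings. By (1), the change of embeddings then costs at most $2\sqrt k\,\Phi$, or $2\Phi$ if only one moves. Summing gives the first bound.

The sequence $\vartheta(t)$ is inexact ascent on $F|_\Theta\in\mathcal T_k$, with gradient error at most $4kr$. Lemma 2 and (1) give $\Lambda(t)\le8kBr+2\sqrt k\,r\le9kBr$.

Without leaders, $\vartheta(t)+\phi(t)$ is inexact ascent on $F$ with error $(\phi(t+1)-\phi(t))/\eta$. Apply Lemma 2 again. ∎

### 4.3. Theorem 2: Permanent Loss from One Synapse

**Theorem 2.** Let $N\ge N_0$, let $G\ge G_*$ be as in Lemma 6, and let $1/G\le a\le1$. There is an $(N,k)$-swarm with one leader, which carries the only plastic weight (2), so that $r\le a$. Its reward and initial policy depend only on $N,k,a$. For all admissible $\eta_1,\eta,n_{12}$ and gains, it has the following properties.

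- (i) Let $\Delta>0$ be arbitrary and let the inputs $\chi$ be independent fair signs. Then almost surely $\Lambda(t)\ge10^{-3}$ for all large $t$.
- (ii) Let $a=1/G$ and let $\Delta$ be small enough. Then a square-wave input gives $\Lambda(t)\ge10^{-3}$ for all $t\ge C/\Phi$. By Theorem 1, this time is optimal up to a constant factor.

*Proof.* **Step 1: The reward.** Take $W$ from Lemma 6, write $\theta_L$ for the leader's mean heading, and put $\tilde x=x+\pi/4$. Define

$$F=-W+\varepsilon\Bigl(\frac14\sin2\tilde x-\frac{\sin\theta_L}{\sin a}\cos\tilde x\Bigr).$$

Any remaining drones do not enter the reward. Since $\varepsilon/\sin a<0.05$, we have $|F|_A\le1/2$. On $\Theta$ the reward is $-W+(\varepsilon/4)\cos2x$, which attains its global maximum $\varepsilon/4$ at $\gamma(0)$. Start there.

The other drones follow (5) with $f_t=\varepsilon h(x_t,u_t)$, where

$$h(x,u)=\tfrac12\cos2\tilde x+u\sin\tilde x,\qquad u_t=\frac{\sin w(t)}{\sin a}\in[-1,1].$$

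The function $h(\cdot,u)-\sin\alpha(\cdot)$ is 3-Lipschitz. So Lemma 5 gives

$$z_{t+1}-z_t=\frac{\eta\varepsilon}{\|\gamma'(x_t)\|^2}\bigl[h(z_t,u_t)-\sin\alpha(z_t)+\omega'_t\bigr],\qquad|\omega'_t|\le0.01. \tag{7}$$

Every step has length below $0.01$.

**Step 2: The ratchet.** Call $Z_j=j\pi-\pi/4$, $j\ge0$, the *gates*. Let $j_*$ be the largest $j$ with $\alpha(Z_j)\le1/4$. Then $j_*=O(G)$, and $\sin\alpha\le0.26$ on $[Z_0,Z_{j_*}+0.01]$.

*No return through a gate.* On $[Z_j,Z_j+0.01]$ we have $h\ge0.48$ for every $u$. For $j\le j_*$, the bracket in (7) is therefore positive there. Once $z_t\ge Z_j$, this inequality persists.

*Advance.* Suppose that $j<j_*$, $z_t\in[Z_j,Z_{j+1}]$ and $(-1)^ju_t\ge0.9$. With $s=|\sin(z_t+\pi/4)|$,

$$h\ge\tfrac12-s^2+0.9s\ge0.4.$$

The bracket is then at least $0.1$. So the next gate is passed if $(-1)^ju_t\ge0.9$ holds for

$$T=\bigl\lceil10\pi\sup\|\gamma'\|^2/(\eta\varepsilon)\bigr\rceil$$

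consecutive cycles.

*No overshoot.* We always have $h\le\frac12-s^2+s\le\frac34$. The bracket is thus negative within $0.01$ of the point where $\alpha=\pi/2$, and $z_t$ never passes that point.

After gate $j_*$ is passed, it follows that $\alpha(x_t)\in[0.24,1.6]$ forever. By Lemmas 5 and 6,

$$\Lambda(t)\ge W(\theta_t)-\varepsilon\ge c(1-\cos0.24)-\varepsilon\ge10^{-3}.$$

**Step 3: Random input.** During a run of inputs $+1$, the weight does not decrease. While $w<0.9a$, it gains at least $\min\{\Delta,\eta_1\sigma_{\min}a/10\}$ per tick. By concavity of the sine, $w\ge0.9a$ implies $u\ge0.9$. A run of some fixed length therefore gives $u\ge0.9$ for $T$ consecutive cycles, whatever the past. The same holds with the signs reversed. Almost surely both kinds of run occur infinitely often, which proves (i).

**Step 4: Square-wave input.** Use $\chi=1$ until $w\ge0.95a$, then $\chi=-1$ until $w\le-0.95a$, and repeat. For small $\Delta$ the clamp is active at every tick. Then $\Phi=n_{12}\Delta$, and a period lasts $O(a/\Phi)$ cycles.

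In each period, $u\ge0.9$ for at least $a/(20\Delta)$ consecutive ticks, and likewise $u\le-0.9$. For small $\Delta$ these stretches cover $T$ cycles. So every period passes a gate until $j_*$ is reached, which takes $O(Ga/\Phi)=O(1/\Phi)$ cycles. ∎

**Corollary 2.1 (Drift Tolerance).** Let $r_{\rm crit}$ be the infimum of the amplitudes of the $(N,k)$-swarms whose loss reaches $10^{-3}$. For $N\ge N_0$, Theorems 1 and 2 give

$$\frac{10^{-3}}{9\pi Nk\,(8k)^N}\le r_{\rm crit}\le\min\Bigl\{2^{2-N},\Bigl(\frac{C_0\log k}{k}\Bigr)^N\Bigr\}.$$

In particular $r_{\rm crit}=k^{-(1+o(1))N}$ as $k\to\infty$, uniformly in $N\ge k$.

**Corollary 2.2 (The Contracts Do Not Suffice).** The hypotheses of [1] imply no time-uniform error bound that vanishes with the clamp, even with optimal initialization, an exact encoder and no meta-updates. In particular, Theorems 1 and 4 of [1] fail in that setting.

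*Proof.* Use Theorem 2(i) with a constant meta-loss, no inner adaptation steps and a constant safety output. We check the hypotheses in the labelling of [1].

- A1 and A2 hold with $L_\phi=1$ and $L_\pi=\sqrt k$.
- A3–A6 are immediate, and A7 holds for small $\eta_1$.
- A8 holds with equality, with our one-state environment as the reference.
- NP-C1 is the clamp, and GNN-C1 holds with error zero.
- NP-C2, ML-C1 and ML-C2 hold trivially.
- MARL-C1 holds for small $\eta$ and $\Delta$, because a cycle moves the policy by at most $2k\eta+\sqrt k\,n_{12}\Delta$ in total variation.

The timescale ratios are free, so (S1)–(S5) hold for small $\Delta$. The meta-step is zero and no invariant depends on the meta-parameters, so (M1)–(M3) hold. The bound asserted in [1] is now at most a constant times $\Delta$. The eventual loss is at least $10^{-3}$ for every $\Delta>0$. ∎

### 4.4. Theorem 3: Loss under Full Compensation

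The coordinator cannot cancel the drift of a leader. Without leaders it can, and Theorem 1 then gives a bound that is linear in the speed, as in [1]. The constant in that bound is also nearly optimal.

**Theorem 3.** Let $N\ge N_0$ and let $G\ge G_*$ be as in Lemma 6. For every $\eta\le1/(8k)$ there is an $(N,k)$-swarm with no leaders, one plastic weight and a periodic input, such that $r=O(1)$, $\Phi=\eta/(25G)$ and

$$\sup_t\Lambda(t)\ge10^{-3}=\frac{G}{40}\cdot\frac\Phi\eta.$$

The best constant $A$ in a bound $\Lambda\le A\Phi/\eta$ for leaderless swarms therefore satisfies $G_*/40\le A\le2B$.

*Proof.* Take $F=-W+(\varepsilon/4)\sin2\tilde x$, start at $\gamma(0)$, and give the plastic weight to the drone with coordinate $x$. Then $\theta=\vartheta+\phi$ follows (5) with

$$f_t=\varepsilon\bigl(\tfrac12\cos2\tilde x_t+u_t\bigr),\qquad u_t=\frac{w(t+1)-w(t)}{\eta\varepsilon}.$$

With $T$ as before, let $u=1$ for $T$ cycles, then $u=-1/10$ for $10T$ cycles, and repeat. This gives $0\le w\le\eta\varepsilon T=O(1)$ and $\Phi=\eta\varepsilon$.

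Rule (2) produces this trajectory with $\sigma=1$, any $\eta_1\in[\varepsilon,1]$, and

$$a=\eta\varepsilon T+1,\qquad \Delta=\eta\varepsilon/n_{12},\qquad \chi=(w+u\Delta/\eta_1)/a\in[-1,1].$$

Equation (7) holds with $h=\frac12\cos2\tilde x+u$. Just above a gate, $h\ge0.39$, so gates up to $j_*$ are never recrossed. When $u=1$, we have $h\ge1/2$ everywhere, so every period passes a gate until $j_*$ is reached. At that moment $\Lambda\ge c(1-\cos0.24)\ge10^{-3}$. ∎

## 5. Numerical Illustrations

We have not computed $N_0$. For pairwise rewards, a direct argument gives explicit constants for every $N\ge10$.

### 5.1. A Swarm on a Path

Let $k=2$, $n=N-1$ and $x=\theta_n$, and let drone $N$ be the plastic leader. Put $G=2^{N-2}$, $\varepsilon=2/G$ and $a=\arcsin(16/G)$. For $0\le j\le n$ put $\kappa_j=2^{-j-3}+\frac34\varepsilon2^{j-n}$. Start at zero, with

$$F=\tfrac18\cos\theta_1+\sum_{j=1}^{n-1}\kappa_j\cos s_j+\tfrac\varepsilon4\sin2\tilde x-\tfrac18\sin\theta_N\cos\tilde x,\qquad s_j=\theta_{j+1}-2\theta_j.$$

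Then $|F|_A\le3/8+\varepsilon<1/2$, and zero maximizes $F$ on $\Theta$.

**Proposition 1.** With independent fair signs and any $\Delta>0$, almost surely $\Lambda(t)>0.24$ infinitely often.

*Proof.* With $h$ and $u$ as in Theorem 2, put $T_0=\frac18\sin\theta_1$, $T_n=\varepsilon h/2$, and $T_j=\kappa_j\sin s_j$ for $0<j<n$. Then $|T_j|\le\kappa_j$. In one cycle, $\theta_j$ changes by $\eta(2T_j-T_{j-1})$, so $s_j$ changes by $\eta(2T_{j+1}-5T_j+2T_{j-1})$.

The map $s\mapsto s-5\eta\kappa_j\sin s$ is increasing, and $2\kappa_{j+1}+2\kappa_{j-1}=5\kappa_j$. By induction, $|s_j|\le\pi/2$ at all times.

Since $\kappa_{n-1}=7\varepsilon/16$, the coordinate $x$ changes by $\eta\varepsilon(h+\omega)$ with $|\omega|\le7/16<0.44$. Just above a gate, $h\ge0.48$. On $[Z_j,Z_{j+1}]$ with $(-1)^ju\ge0.99$, we have $h\ge0.49$. The ratchet argument of Theorem 2 now applies to every gate and gives $x\to\infty$.

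Hence $\theta_1=x/G-\sum_j2^{-j}s_j\to\infty$, in steps shorter than $0.02$. It comes within $0.01$ of $\pi$ modulo $2\pi$ infinitely often. At those times, $\Lambda\ge\frac18(1-\cos\theta_1)-\varepsilon>0.24$. ∎

### 5.2. Comparison of Three Configurations

Take $\eta_1=10^{-3}$, $\eta=10^{-4}$, $n_{12}=100$, $\sigma=1$ and $\Delta=2\eta_1a$. We evaluate the bound of [1] with the constants of its Section 5, whose Lipschitz constants exceed ours, and with zero encoder and meta-learning terms. It equals $(3000+120000\sqrt N)\Delta$.

| $N$ | Amplitude $a$ (radians) | Bound asserted in [1] | Loss exceeded infinitely often |
|---|---|---|---|
| 10 | $6.3\times10^{-2}$ | $48$ | $0.24$ |
| 30 | $6.0\times10^{-8}$ | $7.9\times10^{-5}$ | $0.24$ |
| 100 | $5.0\times10^{-29}$ | $1.2\times10^{-25}$ | $0.24$ |

The entries come from the formulas above, not from simulation. Losses are per step, and a discounted return would enlarge them.

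## 6. Discussion

### 6.1. Relation to Existing Results

The one-cycle drift estimate in Theorem 2 of [1] is valid. The gap in [1] is the passage from one cycle to all time: Theorem 2(ii) shows that the one-cycle losses can add up. Theorem 2(i) shows that mixing assumptions on the input, which [1] suggests as a route to tighter drift bounds, cannot restore a time-uniform guarantee.

### 6.2. Practical Significance

A tight clamp guarantees a horizon of order $1/\Phi$, and in general no more. A time-uniform guarantee with constants polynomial in $N$ needs a further assumption on the reward. The proof of Lemma 2 identifies a sufficient one: the near-critical values should have small measure.

### 6.3. Limitations

1. The upper and lower bounds differ by a factor $O(\log k)$ per drone. For $k=2$, the base of the exponential lies between $2$ and $16$.
2. The rewards are designed for the worst case, and those of Lemma 6 have finely tuned coefficients.
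3. The failure takes a long time, especially under random input.
4. Gradients are exact, as in [1]. We do not analyze sampling noise in the coordinator.
5. The upper bounds concern the swarms of Definition 2. The lower bounds apply to any class that contains them.

## 7. Conclusions

For $N$ drones with $k$-wise interactions and harmonics of order two, the loss caused by Hebbian drift is bounded linearly in its amplitude, uniformly in time. The best constant is $k^{(1+o(1))N}$ as $k\to\infty$, and one synapse driven by random signs attains it. Without leaders, a constant of the same order governs the bound in terms of drift speed. We leave open whether the factor $\log k$ can be removed from the construction.

## References

[1] O. Bychkov. Bounded coupled AI learning dynamics in tri-hierarchical drone swarms. arXiv:2603.20333, 2026.

[2] O. Bychkov. Intelligent three-level learning architecture for autonomous UAV swarms in search-and-rescue operations. arXiv:2607.14093, 2026.

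[3] O. Candogan, A. Ozdaglar, P. A. Parrilo. Dynamics in near-potential games. arXiv:1107.4386, 2011.

[4] P. N. Brown, H. P. Borowski, J. R. Marden. Are multiagent systems resilient to communication failures? arXiv:1710.08500, 2017.

[5] M.-F. Balcan, A. Blum, Y. Mansour. The price of uncertainty. ACM Conference on Electronic Commerce, 2009.

[6] J. Bolte, T. Le, E. Moulines, E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.

[7] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. Math. Ann. 264, 1983.

[8] D. D'Acunto, K. Kurdyka. Bounding the length of gradient trajectories. Ann. Polon. Math. 127, 2021.

[9] A. Lerario, L. Rizzi, D. Tiberio. Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296, 2024.

[10] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. Optim. Methods Softw. 28, 2013.

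[11] P. Reimann. Brownian motors: noisy transport far from equilibrium. Phys. Rep. 361, 2002.

[12] H. T. Kung. On computing reciprocals of power series. Numer. Math. 22, 1974.

[13] G. Di Pillo, L. Grippo. A new class of augmented Lagrangians in nonlinear programming. SIAM J. Control Optim. 17, 1979.
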